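# Deadline-Constrained Allocation That Dominates Every Scheduling Filter

Claude

*Autonomous unpublished manuscript*

**Abstract**

A scheduling filter with deadline $H$ serves a fixed fraction of every arrival at each of $H$ ages. The best filter depends on the arrivals and on the convex energy function, and it can be learned with regret $O(\sqrt{HT})$ over $T$ rounds. We ask how much additional waiting time makes this learning unnecessary. We give a deterministic causal controller with deadline $4(H-1)$ that never observes the cost. On every arrival sequence, at every horizon, and for every convex energy function, it spends no more than the best filter chosen in hindsight. Its actions are differences of the values of a small matrix game. For $d$ resources with a joint energy function, the least deadline permitting this guarantee is $\Theta(dH)$: it lies between $(2d-3)(H-1)$ and $(3d+1)(H-1)$. Even for one resource, a cost-oblivious controller with deadline below $(\pi^2/3-2)(H-1)$, $H\ge3$, has linear regret for some energy function. If the energy function is known and smooth, one additional round suffices for regret independent of $T$. The optimal constant factors remain open.

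## 1 Introduction

A transmitter with a convex energy cost saves energy by spreading each arrival over time, within the limit set by a deadline. The simplest rules that do this are scheduling filters, which divide every arrival among the admissible service ages in the same proportions [10]. No filter is best for all traffic. With three ages, an isolated unit arrival is best served in thirds. Two consecutive unit arrivals are served at a constant rate by the weights $(1/2,0,1/2)$.

Asgari [1] makes the best filter in hindsight the benchmark for adversarial online allocation, and proves regret $O(L_u\sqrt{HT})$ for $L_u$-Lipschitz consumption costs. That paper also considers running the controller with a *shorter* deadline than the benchmark. We study the opposite direction, in the case of a fixed energy function:

> Can a longer deadline, independent of the horizon, allow one causal schedule to be at least as good as every filter, for every convex energy function at once?

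Two natural approaches fail. No fixed filter has this property, whatever its length. Nor can one aim at the offline optimum, which no finite deadline allows a causal controller to match. Both facts are proved in Section 10.3.

The answer is nevertheless positive, because filters commute. Applying two filters in succession gives a schedule that is smoother than each of them. Applying all filters in succession would take unbounded time, but this is not needed. In each round, every filter determines an interval of acceptable values for cumulative service. Commutativity makes any two of these intervals meet, so all of them have a common point. The controller follows a moving average of these points.

### 1.1 Contributions and organization

Let $H\ge2$ be the deadline of the benchmark. An energy function is a convex nonnegative cost of consumption that vanishes at zero.

1. **Zero regret for all energy functions.** Theorem 6.3 gives a controller with deadline $4(H-1)$ whose schedule is majorized by that of every filter. Its regret is nonpositive for every energy function and every horizon.

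2. **The required deadline for several resources.** For $d$ resources, Theorem 7.1 gives the same guarantee with deadline $(3d+1)(H-1)$. For $d\ge3$, Theorem 10.2 shows that deadline $(2d-3)(H-1)$ is insufficient, even if all arrivals are known in advance.

3. **Necessity of a longer deadline.** For one resource and $H\ge3$, Theorem 10.1 proves linear regret for every cost-oblivious controller whose deadline is at most $H$ or is below $(\pi^2/3-2)(H-1)\approx1.29(H-1)$. Together, these results give the order $\Theta(dH)$.

4. **Shorter deadlines for known costs.** For quadratic energy, deadline $2(H-1)$ gives nonpositive regret once all service is counted. For $\beta$-smooth energy, deadline $H+1$ gives regret at most $\beta(H-1)^2$ in the same sense (Theorems 8.1 and 8.2).

Section 2 reviews earlier work, and Sections 3 and 4 describe the model. The controller and its analysis occupy Sections 5 and 6, followed by the extensions in Sections 7 and 8. Section 9 treats computation, Section 10 proves the lower bounds, and Sections 11 and 12 close the paper.

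## 2 Related Work

### 2.1 Scheduling filters and online control

Khojastepour and Sabharwal [10] describe delay-constrained schedulers as filters, and show that the moving average is the best fixed filter for i.i.d. arrivals. Our model and benchmark come from Asgari [1], whose guarantee also covers changing costs and storage costs. For known linear systems with adversarial disturbances, Foster and Simchowitz [5] and Simchowitz [15] obtain polylogarithmic regret under quadratic and strongly convex costs, respectively. These controllers use the cost function, and their bounds grow with $T$. Our main controller does not use the cost and has no additive loss, in exchange for a longer deadline. Exchanges of this kind follow the resource-augmentation viewpoint of Kalyanasundaram and Pruhs [9].

### 2.2 Guarantees for many costs at once

Offline, one schedule minimizes all convex energy functions simultaneously. This is familiar from the speed-scaling algorithm of Yao, Demers, and Shenker [16] and the smoothing theorem of Salehi et al. [14]. Online, Banerjee, Deo-Campo Vuong, and Kleinberg [3] use majorization to show that water-filling is minimax optimal for a broad class of objectives in fractional assignment. Their theorem compares the worst cases of algorithms, whereas we compare schedules on each input. Omniprediction [7, 13] also competes with a benchmark class under many losses. It allows a different action for each loss and an additive error, neither of which is allowed here.

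### 2.3 Commuting kernels

Goldenshluger and Lepski [6] select among kernel estimators by comparing each with its convolution with the others. Their oracle inequality relies on commutativity, and this is the closest precedent we know for our pairwise argument. Here the argument is applied to cumulative service and combined with Helly's theorem [4] to obtain exact majorization.

### 2.4 Scope of the contribution

The link between doubly stochastic matrices and convex sums is classical [11]. Section 8.2 uses projected gradient descent [17], interleaved learners for delayed feedback [8, 1], and cumulative filter coordinates [2]. We claim none of these tools. To our knowledge, the new results are the existence of a causal schedule dominating all filters, the bounds on its deadline, and the horizon-independent bounds of Section 8. All our upper bounds give the controller more time than the benchmark.

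## 3 Model, Information, and Benchmark

Write $[n]=\{1,\dots,n\}$ and $x_+=\max\{x,0\}$, and let $[x]_0^1$ denote clipping to $[0,1]$. A *kernel* is a finitely supported probability distribution $k$ on $\{0,1,\dots\}$. Its mean is $\mu(k)$, its distribution function is $F_k(j)=\sum_{i\le j}k_i$, and $(k*v)_t=\sum_ik_iv_{t-i}$. The point mass at $j$ is $\delta_j$. For real $x\ge0$, let $g_x$ be the kernel on $\{\lfloor x\rfloor,\lceil x\rceil\}$ with mean $x$.

### 3.1 Arrivals and deadlines

There are $d$ resources, and $d=1$ is the model of [1]. The arrival $w_s\in[0,1]^d$ becomes available in round $s+1$, with $w_s=0$ for $s\le0$. The controller chooses its consumption $u_t\in\mathbb R_+^d$ knowing $w_1,\dots,w_{t-1}$. Put

$$a_t=w_{t-1},\qquad W_t=\sum_{s\le t}a_s,\qquad U_t=\sum_{s\le t}u_s .$$

A schedule has *deadline $K$* if each $w_s$ is consumed entirely in rounds $s+1,\dots,s+K$. By serving the oldest resource first, this is equivalent to the coordinatewise conditions

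$$U_{t-1}\le U_t,\qquad W_{t-K+1}\le U_t\le W_t\qquad\text{for all }t. \tag{3.1}$$

### 3.2 Filters and energy functions

Fix $H\ge2$ and put $D=H-1$. Let $\Delta_H$ be the set of kernels on $\{0,\dots,D\}$, where index $i$ stands for service age $i+1$. The filter $m\in\Delta_H$ produces the schedule $u(m)=m*a$, whose cumulative service is $m*W$.

An *energy function* is a continuous convex map $P:\mathbb R_+^d\to\mathbb R_+$ with $P(0)=0$. For $d=1$, these are the convex nondecreasing costs, up to an additive constant. Define

$$\mathrm{Reg}_T(P)=\sum_{t=1}^TP(u_t)-\min_{m\in\Delta_H}\sum_{t=1}^TP(u_t(m)).$$

A controller is *cost-oblivious* if its actions depend only on past arrivals and its own randomness. A deterministic cost-oblivious controller is *universal* if $\mathrm{Reg}_T(P)\le0$ for all arrival sequences, all $T$, and all energy functions $P$. The minimizing filter may depend on all three. Let $K^*(d,H)$ be the least deadline of a universal controller.

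### 3.3 Majorization with bounded delay

For sequences indexed by $\mathbb Z$, write $u\preceq_Kv$ if $u_t=\sum_sA_{ts}v_s$ for a matrix satisfying

$$A_{ts}\ge0,\qquad\sum_sA_{ts}=\sum_tA_{ts}=1,\qquad A_{ts}=0\ \text{ unless }0\le t-s\le K-1 .$$

The matrix may depend on the sequences. If a kernel $k$ is supported on $\{0,\dots,R\}$, then $k*v\preceq_{R+1}v$. Multiplying matrices shows that

$$u\preceq_Kv\ \text{ and }\ v\preceq_{K'}v'\quad\Longrightarrow\quad u\preceq_{K+K'-1}v'. \tag{3.2}$$

**Proposition 3.1 (Feasibility and cost comparison).** *If $u\preceq_Ka$, then $u$ has deadline $K$. If $u\preceq_Kv$ and $v$ is nonnegative, then for every energy function $P$ and all $t_1\le t_2$,*

$$\sum_{t=t_1}^{t_2}P(u_t)\le\sum_{t=t_1-K+1}^{t_2}P(v_t). \tag{3.3}$$

*Proof.* For the first claim, serve the fraction $A_{s+i,s+1}$ of $w_s$ at age $i\in[K]$. These fractions form a column of $A$, so they sum to one. For the second, Jensen's inequality gives $P(u_t)\le\sum_sA_{ts}P(v_s)$. Sum over $t$, and use $P\ge0$, the column sums, and the support of $A$. □

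### 3.4 Service after the horizon

The main theorems hold at every horizon. Those of Section 8, where $d=1$, count all service. Say that a controller has *complete regret* at most $C$ if

$$\sum_{t\ge1}P(u_t)\le\sum_{t\ge1}P(u_t(m))+C$$

for all finitely supported arrival sequences and all $m\in\Delta_H$. This implies

$$\mathrm{Reg}_T(P)\le C+DP(1)\qquad\text{for all arrivals and all }T. \tag{3.4}$$

Indeed, deleting $w_T,w_{T+1},\dots$ changes no action through round $T$. After that round, a filter serves at most one unit in each of at most $D$ rounds.

## 4 Applications and Modeling Scope

In packet scheduling, $P(u)$ may be the transmit power $e^{\alpha u}-1$, a processor power $u^\alpha$ with $\alpha\ge1$, or the overflow $(u-\lambda)_+$ above a contracted rate. A universal controller handles all of these with one schedule and needs none of their parameters. Taking all values of $\lambda$ shows that its peak rate is no larger than that of any filter.

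The vector model describes divisible jobs that load several resources with interacting costs. Our controllers divide all components of an arrival in the same proportions, as the filters do. Our lower bounds allow the components to be divided separately.

Storage is not charged. Some restriction on changing costs is also necessary, since the proof of the $\Omega(\sqrt T)$ bound in [1, Theorem 10.1] applies to a controller with any deadline. Corollary 6.4 treats costs that change slowly.

## 5 Causal Allocation from a Matrix Game

In Sections 5 and 6, $d=1$ unless stated otherwise.

### 5.1 Ordered families of kernels

Let $n\ge1$ be an integer. Call a family of kernels *$n$-ordered* if its members have the same mean and any two members $k,k'$ satisfy

$$F_{k'}(j-n)\le F_k(j)\qquad\text{for all }j\in\mathbb Z. \tag{5.1}$$

Thus any member, once delayed by $n$ rounds, has served no more than any other member.

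For real $\nu\ge n$, put

$$G(j)=\left[\frac{j+n+1-\nu}{n+1}\right]_0^1,\qquad
\mathcal Q(\nu,n)=\{k:\ \mu(k)=\nu,\ \ G(j-n)\le F_k(j)\le G(j)\ \text{ for all }j\in\mathbb Z\}.$$

Lemma A.1 shows that this is an $n$-ordered polytope of kernels on $\{0,\dots,\lceil\nu\rceil+n\}$. It contains every kernel with mean $\nu$ whose support has diameter at most $n+1$.

### 5.2 The controller

For kernels $p,p'$, the cumulative service obtained by applying both is

$$M_t(p,p')=(p*p'*W)_t=\sum_{i,j}p_ip'_jW_{t-i-j}.$$

This bilinear form is symmetric and is known at the start of round $t$. Given a nonempty $n$-ordered polytope $\mathcal Q$, set

$$\boxed{y_t=\max_{p\in\mathcal Q}\,\min_{p'\in\mathcal Q}M_t(p,p'),\qquad u_t=\frac{y_t-y_{t-n}}n.} \tag{5.2}$$

**Algorithm 1** (Allocation by game values)

*Require:* $\mathcal Q$ and $n$. The default is $\mathcal Q=\mathcal Q(D,D)$ and $n=D$.

Set $y_t=0$ for $t\le0$. For $t=1,2,\dots$:

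1. Compute $y_t$ from (5.2).
2. Consume $(y_t-y_{t-n})/n$, taking the oldest resource first.
3. Observe $w_t$ and set $W_{t+1}=W_t+w_t$.

### 5.3 A two-age example

For $H=2$, the polytope $\mathcal Q(1,1)$ is the segment between $(0,1,0)$ and $(\frac12,0,\frac12)$. Suppose $w_1=1$ is the only arrival. In rounds $2,3,4,5$, the payoff matrices on the two endpoints are

$$\begin{pmatrix}0&0\\0&\frac14\end{pmatrix},\quad
\begin{pmatrix}0&\frac12\\\frac12&\frac14\end{pmatrix},\quad
\begin{pmatrix}1&\frac12\\\frac12&\frac34\end{pmatrix},\quad
\begin{pmatrix}1&1\\1&\frac34\end{pmatrix}.$$

Their values are $0,\frac13,\frac23,1$, so the arrival is served in thirds at ages $2,3,4$.

On the arrivals $1,0,1,0,\dots$, a fixed filter with this response would alternate between $\frac13$ and $\frac23$. The controller instead settles at the constant rate $\frac12$, because by Theorem 6.3 its actions are local averages of those of the filter $(\frac12,\frac12)$.

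## 6 Regret Analysis for All Energy Functions

### 6.1 From cumulative targets to majorization

The first lemma allows the kernel to change arbitrarily between rounds. It holds for every $d$.

**Lemma 6.1 (Changing kernels).** *Let $\mathcal Q$ be an $n$-ordered family of kernels on $\{0,\dots,R\}$. Let $v_t\in\mathbb R^d$ vanish for $t\le0$, and put $V_t=\sum_{s\le t}v_s$. Suppose that for every $t\in\mathbb Z$ there is $k^t\in\mathcal Q$ with $y_t=(k^t*V)_t$. Then $u_t=(y_t-y_{t-n})/n$ satisfies $u\preceq_{R+n}v$.*

*Proof.* Exchanging finite sums gives $y_t=\sum_sF_{k^t}(t-s)v_s$. Hence $u_t=\sum_sA_{ts}v_s$ with

$$A_{ts}=\frac{F_{k^t}(t-s)-F_{k^{t-n}}(t-s-n)}n .$$

These entries are nonnegative by (5.1). Both distribution functions equal zero if $t-s<0$, and both equal one if $t-s\ge R+n$. This gives the required support.

For finitely supported integer random variables $Z,Z'$, we have $\sum_j(\mathbb P(Z\le j)-\mathbb P(Z'\le j))=\mathbb EZ'-\mathbb EZ$. Since the kernels have a common mean,

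$$\sum_sA_{ts}=\frac{\mu(k^{t-n})+n-\mu(k^t)}n=1 .$$

Finally, fix $s$ and put $\varphi(t)=F_{k^t}(t-s)$. This sequence is zero for $t<s$ and one for $t\ge s+R$. The sum of $\varphi(t)-\varphi(t-n)$ therefore telescopes to one along each of the $n$ residue classes modulo $n$. Thus $\sum_tA_{ts}=1$. □

### 6.2 One target for all kernels

**Lemma 6.2 (Common target).** *Let $y_t$ be defined by (5.2). For every $r\in\mathcal Q$ and every $t$, there is $k\in\mathcal Q$ with $y_t=(k*r*W)_t$.*

*Proof.* Either player may choose $r$, so

$$\min_{k\in\mathcal Q}M_t(r,k)\le y_t\le\max_{k\in\mathcal Q}M_t(k,r).$$

By symmetry, the outer terms are the minimum and maximum of the same linear function $k\mapsto(k*r*W)_t$. This function takes every intermediate value on the convex set $\mathcal Q$. □

### 6.3 The universal guarantee

**Theorem 6.3 (Domination of every filter).** *With its default parameters, Algorithm 1 is causal and has deadline $4(H-1)$. On every arrival sequence, $u\preceq_{4(H-1)}u(m)$ for every $m\in\Delta_H$. In particular,*

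$$\boxed{\mathrm{Reg}_T(P)\le0\qquad\text{for every }T\text{ and every energy function }P.}$$

*Proof.* The action $u_t$ depends only on $W_s$ for $s\le t$, so the controller is causal.

Fix $m\in\Delta_H$, and put $g=g_{D-\mu(m)}$ and $r=g*m$. The kernel $r$ has mean $D$, and its support has diameter at most $D+1$. Hence $r\in\mathcal Q(D,D)$ by Lemma A.1.

Lemma 6.2 verifies the hypothesis of Lemma 6.1 for $v=r*a=g*u(m)$, with $R=2D$ and $n=D$. Since $g$ is supported on $\{0,\dots,D\}$,

$$u\preceq_{3D}g*u(m)\preceq_{D+1}u(m).$$

By (3.2), $u\preceq_{4D}u(m)$.

For $m=\delta_0$ we have $u(m)=a$, so Proposition 3.1 gives deadline $4D$. For general $m$, apply (3.3) with $t_1=1$ and $t_2=T$, recalling that $u_t(m)=0$ for $t\le0$. □

Inequality (3.3) holds on every interval of rounds. The controller therefore also competes with the best filter for each interval, up to a boundary term of at most $4DP(1)$.

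**Corollary 6.4 (Slowly changing costs).** *Let $c_1,\dots,c_T$ be energy functions, and put $\varepsilon_t=\max_{0\le x\le1}(c_{t+1}(x)-c_t(x))\ge0$. The same controller satisfies*

$$\sum_{t=1}^Tc_t(u_t)-\min_{m\in\Delta_H}\sum_{t=1}^Tc_t(u_t(m))\le4D\sum_{t=1}^{T-1}\varepsilon_t .$$

*Proof.* Let $A$ witness $u\preceq_{4D}v$ for $v=u(m)$. Then

$$c_t(u_t)\le\sum_{s=1}^tA_{ts}\Big(c_s(v_s)+\sum_{j=s}^{t-1}\varepsilon_j\Big).$$

Sum over $t\le T$. The coefficient of $c_s(v_s)$ is at most one. The coefficient of $\varepsilon_j$ is at most $4D$, because only rows with $j<t<j+4D$ contribute. □

## 7 Several Resources with a Joint Energy Function

For $d>1$, we need one matrix $A$ that works for all coordinates, and separate scalar controllers need not provide it. The intervals of Lemma 6.2 become convex sets. We use Helly's theorem [4]: *a family of compact convex subsets of $\mathbb R^d$ has a common point if every $d+1$ of its members, repetitions allowed, have one.*

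**Theorem 7.1 (Domination with $d$ resources).** *For every $d\ge1$ and $H\ge2$, there is a universal controller with deadline*

$$\boxed{K=(3d+1)(H-1).}$$

*It satisfies $u\preceq_Ku(m)$ for every $m\in\Delta_H$.*

*Proof.* Put $n=dD$ and $\tau=(d+1)D$. For $m\in\Delta_H$ we have $n\le\tau-\mu(m)\le\tau$, so we may define

$$\mathcal Q_m=\mathcal Q(\tau-\mu(m),n),\qquad C_t(m)=\{(k*m*W)_t:k\in\mathcal Q_m\}\subset\mathbb R^d.$$

Each $C_t(m)$ is compact and convex, and is known at the start of round $t$.

Take any $m^0,\dots,m^d\in\Delta_H$. Then $x=\tau-\sum_j\mu(m^j)$ is nonnegative. Let $k^{(i)}$ be the convolution of $g_x$ with the $d$ filters $m^j$, $j\ne i$. Its mean is $\tau-\mu(m^i)$, and its support has diameter at most $dD+1$. Lemma A.1 gives $k^{(i)}\in\mathcal Q_{m^i}$. By commutativity,

$$(k^{(i)}*m^i*W)_t=(g_x*m^0*\dots*m^d*W)_t$$

does not depend on $i$. Hence $C_t(m^0),\dots,C_t(m^d)$ have a common point.

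By Helly's theorem, $\bigcap_{m\in\Delta_H}C_t(m)$ is nonempty. Let $y_t$ be its point of least Euclidean norm, and consume $u_t=(y_t-y_{t-n})/n$. This rule is deterministic, causal, and cost-oblivious.

For each $m$, Lemma 6.1 applies to $v=u(m)$ and $\mathcal Q_m$, with $R=\tau+n$. It gives $u\preceq_Ku(m)$, since $\tau+2n=K$. Proposition 3.1 yields the deadline when $m=\delta_0$, and the cost comparison for general $m$. □

## 8 Shorter Deadlines for Known Energy Functions

In this section $d=1$. Under the protocol of [1], a fixed cost is revealed after round one, before any resource can be served. The controller may therefore use it.

### 8.1 Symmetric filters and quadratic energy

Let $\mathcal S=\{m\in\Delta_H:m_i=m_{D-i}\text{ for all }i\}$.

**Theorem 8.1 (Quadratic energy).** *Let $H\ge3$. Algorithm 1 with $\mathcal Q=\mathcal S$ and $n=\lfloor D/2\rfloor$ has deadline $2(H-1)$. For $P(u)=u^2$, its complete regret against all of $\Delta_H$ is at most zero.*

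*Proof.* Every member of $\mathcal S$ has mean $D/2$. Inequality (5.1) is immediate if $j<n$ or $j\ge D$. Otherwise $j\ge\lfloor D/2\rfloor$ and $j-n<D/2$, so symmetry gives $F_{k'}(j-n)\le\frac12\le F_k(j)$. Thus $\mathcal S$ is $n$-ordered.

Lemmas 6.1 and 6.2 give $u\preceq_{D+n}u(m)$ for every $m\in\mathcal S$. Taking $m=g_{D/2}$ and applying (3.2) gives $u\preceq_{2D}a$, since $D+n+\lceil D/2\rceil=2D$. This proves the deadline.

For finitely supported arrivals,

$$\sum_tu_t(m)^2=\sum_{i,j}m_im_j\,\Gamma(i-j),\qquad\Gamma(l)=\sum_ta_ta_{t+l}=\Gamma(-l).$$

This is convex in $m$ and unchanged when $m$ is reversed. Its minimum over $\Delta_H$ is therefore attained in $\mathcal S$, and (3.3) completes the proof. □

### 8.2 One additional round for smooth energy

A gradient learner pays for variation in the marginal cost. Averaging its schedule once more saves an amount of the same order. A suitable constant step size makes these two terms cancel.

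**Theorem 8.2 (Horizon-independent regret).** *Let $P$ be an energy function whose derivative is $\beta$-Lipschitz, $\beta>0$. For every integer $\ell\ge1$, there is a deterministic causal controller with deadline $H+2\ell-1$ and complete regret at most $\beta D^2/\ell$. In particular, deadline $H+1$ suffices for*

$$\boxed{\mathrm{Reg}_T(P)\le\beta(H-1)^2+(H-1)P(1)\qquad\text{for every }T.}$$

*Proof.* Put $f(x)=P(x)-P'(0)x$ for $x\ge0$, and $f(x)=0$ for $x<0$. Then $f$ is convex and nondecreasing on $\mathbb R$, with $\beta$-Lipschitz derivative. All complete schedules serve the same total, so it suffices to bound complete regret for $f$.

*The controller.* Put $\phi_t=(a_t,\dots,a_{t-D+1})$ and $\eta=\ell/(4\beta D)$. Initialize $z_1=\dots=z_{\ell+1}=(\frac12,\dots,\frac12)\in[0,1]^D$, and let $y_t=h_t=\zeta_t=0$ for $t\le0$. For $t\ge1$, define

$$y_t=W_{t-D}+\langle z_t,\phi_t\rangle,\qquad h_t=\frac{y_t-y_{t-\ell}}\ell,\qquad\zeta_t=f'(h_t),$$

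$$z_{t+\ell+1}=\big[z_t-\eta(\zeta_t-\zeta_{t+\ell})\phi_t\big]_0^1,$$

with coordinatewise clipping. Each $z_t$ uses only quantities from earlier rounds. Finally, set

$$\widetilde U_t=\frac1{2\ell}\sum_{j=0}^{2\ell-1}y_{t-j},\qquad U_t=\max_{s\le t}\widetilde U_s .$$

Since $W_{t-D}\le y_t\le W_t$, condition (3.1) holds with $K=D+2\ell$.

*The saving from averaging.* Let the arrivals be finitely supported, so that every sum below has finitely many nonzero terms. Put $S=\sum_{t\in\mathbb Z}(\zeta_t-\zeta_{t+\ell})^2$. We have $0\le u_t\le(\widetilde U_t-\widetilde U_{t-1})_+$ and $\widetilde U_t-\widetilde U_{t-1}=(h_t+h_{t-\ell})/2$. Lemma A.2 gives

$$\sum_tf(u_t)\le\sum_tf\Big(\frac{h_t+h_{t-\ell}}2\Big)\le\sum_tf(h_t)-\frac S{8\beta}. \tag{8.1}$$

*The cost of learning.* Fix $m\in\Delta_H$. Its cumulative service is $V_t=W_{t-D}+\langle z^*,\phi_t\rangle$, where $z^*=(F_m(0),\dots,F_m(D-1))$. Put $\bar v_t=(V_t-V_{t-\ell})/\ell$. Jensen's inequality gives $\sum_tf(\bar v_t)\le\sum_tf(u_t(m))$. By convexity and summation by parts,

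$$\sum_tf(h_t)-\sum_tf(u_t(m))\le\sum_t\zeta_t(h_t-\bar v_t)=\frac1\ell\sum_{t\ge1}(\zeta_t-\zeta_{t+\ell})\langle z_t-z^*,\phi_t\rangle. \tag{8.2}$$

Clipping does not increase the distance to $z^*$, and $\|\phi_t\|^2\le D$. Hence

$$(\zeta_t-\zeta_{t+\ell})\langle z_t-z^*,\phi_t\rangle\le\frac{\|z_t-z^*\|^2-\|z_{t+\ell+1}-z^*\|^2}{2\eta}+\frac{\eta D}2(\zeta_t-\zeta_{t+\ell})^2 .$$

The distances telescope along $\ell+1$ residue classes, and each initial squared distance is at most $D/4$. The right side of (8.2) is therefore at most

$$\frac{(\ell+1)D}{8\eta\ell}+\frac{\eta D}{2\ell}S=\frac{(\ell+1)\beta D^2}{2\ell^2}+\frac S{8\beta}.$$

Adding (8.1) cancels $S$ and leaves at most $\beta D^2/\ell$. The final claim follows from (3.4). □

## 9 Implementation and Deadline Dependence

The polytope $\mathcal Q(D,D)$ has $2D+1$ coordinates and $O(D)$ linear constraints. Dualizing the inner minimum in (5.2) gives one linear program with $O(H)$ variables and constraints per round. Subtracting $W_{t-4D}$ from every payoff shows that the program uses only the last $4D$ arrivals. The controller thus keeps $O(H)$ numbers between rounds. It has no step size, and it needs neither the horizon nor a bound on the arrivals. For $d\ge2$, we do not claim a polynomial-time method for selecting the point in Theorem 7.1.

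The deadline $(3d+1)D$ has three sources. A convolution of $d+1$ filters can have mean delay $(d+1)D$. The kernels in the ordered family extend $dD$ rounds beyond their mean. The final moving average uses another $dD$ rounds.

## 10 Lower Bounds and Implications for the Deadline

Say that deadline $K$ *forces linear regret* if there is $\gamma>0$, depending only on $d,H,K$, with the following property. For every sufficiently large $T$ and every cost-oblivious controller with deadline $K$, possibly randomized, some deterministic arrival sequence and some energy function $P$ give $\mathbb E[\mathrm{Reg}_T(P)]\ge\gamma T$. In both theorems below, $P$ comes from a finite set that does not depend on $T$ or on the controller.

### 10.1 One resource

Define

$$\lambda_b=\frac1{\lfloor D/b\rfloor+1}\quad(b\in[D]),\qquad\kappa(H)=2D+1-2\sum_{b=1}^D\lambda_b .$$

**Theorem 10.1 (Bursts of unknown length).** *Let $H\ge3$. Every deadline $K<\kappa(H)$ forces linear regret. Moreover,*

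$$\boxed{\kappa(H)>H\qquad\text{and}\qquad\kappa(H)\ge\Big(\frac{\pi^2}3-2\Big)(H-1).}$$

*Proof.* Every $\lambda_b$ is at most $\frac12$, and $\lambda_1=1/H<\frac12$. This gives $\kappa(H)>H$. The function $x\mapsto1/(\lfloor1/x\rfloor+1)$ is nondecreasing on $(0,1]$, and $\lambda_D=\frac12$. Comparing the other terms with its integral gives

$$\sum_{b=1}^D\lambda_b\le\frac12+D\sum_{j\ge1}\frac1{j(j+1)^2}=\frac12+\Big(2-\frac{\pi^2}6\Big)D,$$

which proves the second estimate.

We may assume $H\le K<\kappa(H)$, and we use only the first resource. Put

$$L=D+K-1,\qquad\xi=\frac{\kappa(H)-K}{2L},\qquad\epsilon=\frac\xi{2D}\in(0,1).$$

Starting in round two, use $N=\lfloor(T-1)/L\rfloor$ blocks of $L$ rounds, with no arrivals afterward. In block $j$, let $a_t=1$ in the first $B_j$ rounds and $a_t=0$ in the others. The lengths $B_j\in[D]$ are independent, with $\mathbb P(B_j\ge b)=\epsilon^{b-1}$ for $b\in[D]$. The controller and all filters finish each burst within its block.

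Let $u_{j,i}$ be the action in round $i$ of block $j$, and put

$$\alpha_i=\frac1N\sum_{j=1}^N\mathbb E[u_{j,i}\mid B_j=D].$$

Complete service gives $\sum_{i=1}^L\alpha_i=D$. On the other hand,

$$\sum_{i=1}^L\lambda_{\min\{i,D\}}=\sum_{b=1}^D\lambda_b+\frac{K-1}2=D-L\xi .$$

Hence some $i$ satisfies $\alpha_i\ge\lambda_b+\xi$, where $b=\min\{i,D\}$. Take $P(u)=(u-\lambda_b)_+$.

If $i\le D$, then on the event $B_j\ge i$ the controller has seen only ones in this block when it chooses $u_{j,i}$. If $i>D$, the events $B_j\ge b$ and $B_j=D$ coincide. In both cases,

$$\mathbb E[u_{j,i}\mid B_j\ge b]=\mathbb E[u_{j,i}\mid B_j=D].$$

The controller's expected cost is therefore at least $N\epsilon^{b-1}\xi$.

Consider the filter with weight $\lambda_b$ on each of $0,b,\dots,\lfloor D/b\rfloor b$. If $B_j\le b$, its shifted copies of the burst do not overlap, so its cost in the block is zero. Otherwise, which happens with probability at most $\epsilon^b$, that cost is at most $D$. Thus

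$$\mathbb E[\mathrm{Reg}_T(P)]\ge N\epsilon^{b-1}(\xi-\epsilon D)\ge\tfrac12N\epsilon^{D-1}\xi .$$

Some fixed choice of burst lengths achieves at least this average. □

### 10.2 Linear growth in the number of resources

**Theorem 10.2 (A chain of resources).** *Let $d\ge3$ and $H\ge2$. Every deadline*

$$\boxed{K\le(2d-3)(H-1)}$$

*forces linear regret, even for controllers that know all arrivals in advance.*

*Proof.* First consider one block of $L=dD+K+D$ rounds. Let $e_1,\dots,e_d$ be the coordinate vectors, with $e_0=e_{d+1}=0$. For each $j\in[d]$, set $a_t=e_j$ in local rounds $(j-1)D+1,\dots,jD$. Set $a_t=0$ in the remaining rounds.

For $0<\theta<1$, the filter $m^\theta=(1-\theta)\delta_0+\theta\delta_D$ consumes each of the vectors

$$\theta e_j+(1-\theta)e_{j+1},\qquad j=0,\dots,d,$$

for $D$ rounds, and otherwise consumes nothing. Suppose a deadline-$K$ schedule for this block costs no more than any $m^\theta$ under every energy function. Write $u^j$ for the $j$th coordinate of an action $u$.

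For $2\le j\le d-1$ and $\rho=(1-\theta)/\theta$, the energy function

$$P_{j,\rho}(u)=\big(u^j-\rho u^{j-1}-u^{j+1}/\rho\big)_+$$

vanishes on every action of $m^\theta$. It must therefore vanish on every action of the schedule. Taking the infimum over $\rho>0$ gives

$$u_t^j\le2\sqrt{u_t^{j-1}u_t^{j+1}}\qquad(2\le j\le d-1).$$

Put $\sigma(u)=u^2+\dots+u^{d-1}$. If $\sigma(u_t)>0$, these inequalities force all $d$ coordinates of $u_t$ to be positive. Resource $d$ is unavailable before round $(d-1)D+1$, and resource $1$ is exhausted by round $D+K-1$. Consequently,

$$\#\{t:\sigma(u_t)>0\}\le\big(K-1-(d-2)D\big)_+<(d-1)D. \tag{10.1}$$

Now use the energy function $(\sigma(u)-\frac12)_+=\sigma(u)-\min\{\sigma(u),\frac12\}$. All complete schedules have the same value of $\sum_t\sigma(u_t)$. The filter $m^{1/2}$ has $\sigma\ge\frac12$ in $(d-1)D$ rounds. The assumed comparison thus gives

$$\sum_t\min\{\sigma(u_t),\tfrac12\}\ge\tfrac12(d-1)D,$$

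which contradicts (10.1).

It follows that every deadline-$K$ schedule for the block has positive excess cost for some pair $(P,m)$. These schedules form a compact convex set $\mathcal U$, and each excess cost is continuous on it. By compactness, there are finitely many pairs and a number $\xi>0$ such that every schedule in $\mathcal U$ has excess at least $\xi$ for one of them.

Repeat the block $N=\lfloor(T-1)/L\rfloor$ times, starting in round two. The controller's schedule, averaged over the blocks and its own randomness, belongs to $\mathcal U$. Choose a pair $(P,m)$ for which this average has excess at least $\xi$. Jensen's inequality gives $\mathbb E[\mathrm{Reg}_T(P)]\ge N\xi$. □

### 10.3 Fixed filters and offline schedules

**Proposition 10.3 (Limits of two simpler approaches).** *Let $d=1$.*

*(a) If $H\ge3$, every fixed kernel $k$, of any length, has regret $\Omega(T)$ for $P(u)=u^2$ on some arrival sequence.*

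*(b) No deterministic causal controller with a finite deadline has, on every finite input, a peak rate at most that of the best offline schedule with deadline two.*

*Proof.* (a) The nonzero trigonometric polynomial $\hat k(\omega)=\sum_jk_je^{-\mathrm ij\omega}$ has finitely many zeros in $(\pi/2,\pi)$. Choose another point $\omega$ of this interval, and let $w_s=(1+\cos\omega s)/2$ for $s\ge1$. The filter proportional to $(1,-2\cos\omega,1)$ belongs to $\Delta_H$ and removes the oscillation, so it costs $T/4+O(1)$. The kernel $k$ costs $T(1/4+|\hat k(\omega)|^2/8)+O(1)$.

(b) A burst of $b$ unit arrivals can be served with deadline two at the constant rate $b/(b+1)$. Since a burst may end at any time, the controller can serve at most $i/(i+1)$ in its $i$th round. Its backlog after $b$ rounds is at least $\sum_{i=1}^b1/(i+1)$. This is unbounded, whereas (3.1) limits the backlog to $K-1$. □

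### 10.4 The least universal deadline

Theorems 6.3, 7.1, 10.1, and 10.2 give

$$\Big(\frac{\pi^2}3-2\Big)(H-1)\le K^*(1,H)\le4(H-1)\qquad(H\ge3),$$

$$(2d-3)(H-1)<K^*(d,H)\le(3d+1)(H-1)\qquad(d\ge3,\ H\ge2).$$

The first lower bound also applies to $d=2$, and $K^*\ge1$ covers the cases $d\le2$, $H=2$. Hence, with absolute constants,

$$\boxed{K^*(d,H)=\Theta(dH)\qquad(d\ge1,\ H\ge2).}$$

The order is unchanged if nonpositive regret is weakened to worst-case expected regret $o(T)$ for each energy function.

## 11 Future Research Directions

We have not determined the leading constants. For one resource, the ratio $K^*(1,H)/(H-1)$ lies between $1.289$ and $4$ when $H\ge3$. For many resources, our bounds differ by a factor approaching $3/2$. Algorithm 1 leaves every isolated arrival untouched for $H-1$ rounds, which suggests that its deadline can be shortened.

A second question concerns a known smooth energy function. Theorem 8.2 does not decide whether bounded regret is possible with deadline exactly $H$, since its cancellation uses the additional round. An efficient selection rule for Theorem 7.1 would also be useful.

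## 12 Conclusion

For a fixed convex energy cost, a constant-factor extension of the deadline removes the need to learn the best scheduling filter. One causal schedule is at least as good as every filter, on every input and for every energy function. With $d$ resources, the necessary and sufficient deadline has order $dH$. If the energy function is known and smooth, a single additional round makes regret independent of the horizon.

## A Supporting Lemmas

### A.1 Kernels with a given mean and short support

**Lemma A.1 (The ordered polytope).** *Let $n\ge1$ be an integer and let $\nu\ge n$. Then $\mathcal Q(\nu,n)$ is an $n$-ordered polytope of kernels on $\{0,\dots,\lceil\nu\rceil+n\}$. It contains every kernel with mean $\nu$ whose support has diameter at most $n+1$. In particular, it contains $g_\nu$.*

*Proof.* We have $G(j-n)=1$ for $j\ge\nu+n$, which bounds the support. On this finite support, the defining conditions are finitely many linear constraints. For members $k,k'$, the inequalities $F_{k'}(j-n)\le G(j-n)\le F_k(j)$ give (5.1).

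Now let $k$ have mean $\nu$ and support of diameter at most $n+1$. Fix $j$ and write $F=F_k(j)$.

If $F>0$, the support has no point above $j+n+1$. Thus $\nu\le j+(n+1)(1-F)$, which gives $F\le G(j)$. This inequality is trivial if $F=0$.

If $F<1$, the support has no point below $j-n$. Thus $\nu\ge j+1-(n+1)F$, which gives $F\ge G(j-n)$. This inequality is trivial if $F=1$. □

### A.2 The saving at a midpoint

**Lemma A.2 (Midpoint inequality; see [12, Theorem 2.1.5]).** *If $f:\mathbb R\to\mathbb R$ is convex and $f'$ is $\beta$-Lipschitz, then*

$$f\Big(\frac{x+y}2\Big)\le\frac{f(x)+f(y)}2-\frac{(f'(x)-f'(y))^2}{8\beta}.$$

*Proof.* Let $c=(x+y)/2$. The cited theorem gives

$$f(z)\ge f(c)+f'(c)(z-c)+\frac{(f'(z)-f'(c))^2}{2\beta}\qquad\text{for all }z.$$

Average this over $z\in\{x,y\}$ and use $s^2+t^2\ge(s-t)^2/2$. □

## References

[1] Kamiar Asgari. Deadline-constrained online allocation. Preprint, 2026.

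[2] Kamiar Asgari. Optimal regret for online storage control via cumulative policies, 2026. Preprint, arXiv:2609.21262.

[3] Siddhartha Banerjee, Ramiro N. Deo-Campo Vuong, and Robert Kleinberg. Water-filling is universally minimax optimal, 2026. Preprint, arXiv:2603.26893.

[4] Ludwig Danzer, Branko Grünbaum, and Victor Klee. Helly's theorem and its relatives. In *Convexity*, Proceedings of Symposia in Pure Mathematics, volume 7, pages 101–180. AMS, 1963.

[5] Dylan J. Foster and Max Simchowitz. Logarithmic regret for adversarial online control. In *International Conference on Machine Learning*, 2020.

[6] Alexander Goldenshluger and Oleg Lepski. Universal pointwise selection rule in multivariate function estimation. *Bernoulli*, 14(4):1150–1190, 2008.

[7] Parikshit Gopalan, Adam Tauman Kalai, Omer Reingold, Vatsal Sharan, and Udi Wieder. Omnipredictors. In *Innovations in Theoretical Computer Science*, 2022.

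[8] Pooria Joulani, András György, and Csaba Szepesvári. Online learning under delayed feedback. In *International Conference on Machine Learning*, 2013.

[9] Bala Kalyanasundaram and Kirk Pruhs. Speed is as powerful as clairvoyance. *Journal of the ACM*, 47(4):617–643, 2000.

[10] Mohammad Ali Khojastepour and Ashutosh Sabharwal. Delay-constrained scheduling: Power efficiency, filter design, and bounds. In *IEEE INFOCOM*, volume 3, pages 1938–1949, 2004.

[11] Albert W. Marshall, Ingram Olkin, and Barry C. Arnold. *Inequalities: Theory of Majorization and Its Applications*. Springer, second edition, 2011.

[12] Yurii Nesterov. *Introductory Lectures on Convex Optimization*. Kluwer, 2004.

[13] Princewill Okoroafor, Robert Kleinberg, and Michael P. Kim. Near-optimal algorithms for omniprediction, 2025. arXiv:2501.17205.

[14] James D. Salehi, Zhi-Li Zhang, Jim Kurose, and Don Towsley. Supporting stored video: Reducing rate variability and end-to-end resource requirements through optimal smoothing. *IEEE/ACM Transactions on Networking*, 6(4):397–410, 1998.

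[15] Max Simchowitz. Making non-stochastic control (almost) as easy as stochastic. In *Advances in Neural Information Processing Systems*, volume 33, 2020.

[16] Frances Yao, Alan Demers, and Scott Shenker. A scheduling model for reduced CPU energy. In *Symposium on Foundations of Computer Science*, pages 374–382, 1995.

[17] Martin Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. In *International Conference on Machine Learning*, 2003.
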